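# A Single-Cavity Proof of the Scalar Gaussian Law for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse Bayesian learning fits one variance per coefficient from the data that it also uses for reconstruction, which makes its large-system behavior hard to analyze. For Gaussian sensing matrices, Xiao and Slock showed that a typical coordinate of a regular stationary point follows a scalar Gaussian law whose gain is the adaptive response of the residual. We give a shorter and more elementary proof of the whole theorem, including its empirical form. One algebraic identity compares the optimality conditions of the full problem with those of the problem with one column deleted. Its error terms are controlled by Hölder's inequality and Gaussian fourth moments. The proof uses one continuation instead of three and one deleted column instead of two, and it gives an explicit error bound. A separate short argument shows that the original hypothesis on the number of support transitions can be dropped from the theorem.

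## I. Introduction

Sparse Bayesian learning (SBL) gives each coefficient of a linear model a centered Gaussian prior and chooses the prior variances by maximizing the evidence [1], [2]. The objective is nonconvex, so the natural objects of study are its Karush–Kuhn–Tucker (KKT) points [2], [3].

Xiao and Slock [4, Thm. 1] proved a scalar Gaussian law for these points in the proportional regime. Their proof, the only one known to us, deletes a column and returns to the full problem by means of three continuations. It propagates entrywise bounds along each of them, integrates a quadratic form in the Jacobian up to a random endpoint, and computes the jump of the Jacobian at every support change. It then deletes a second column to obtain the empirical law.

Related results concern convex estimators. Column deletion was developed for robust regression in [5], [6], and Gaussian laws for debiased estimators were derived from Stein formulas in [7]. Closest to our argument is Liu's one-column update formula for the Lasso [8], whose error is controlled by the number of sign changes. Bounds on active-set changes by anti-concentration appear in [8]–[10]. These works rely on convexity, which the evidence objective lacks.

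The obstacle in SBL is that restoring a column moves the other hyperparameters by an amount of order one, and the move depends on that column. We do not approximate this move. We pair the difference of the two KKT systems with the linear response of the reduced problem, and the first-order terms cancel by symmetry of the Hessian. Each remaining term pairs a vector of bounded norm with a conditionally Gaussian vector whose entries are small. The pairing is an instance of the adjoint method of numerical analysis [11].

The paper makes three contributions. First, this identity proves the typical-coordinate law with an explicit error bound. Second, the empirical law follows from the same cavity, using the symmetry between sites familiar from spin-glass theory [12]. Third, the transition-count hypothesis is shown to be unnecessary. From [4] we borrow the cavity, the continuations, the Jacobian formula, the Grönwall bound along the insertion path and, for the third contribution only, a Gaussian regression step. Everything needed from [4] is proved again here.

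*Notation:* Vectors and matrices are bold, $\mathbf a_j$ is column $j$ of $\mathbf A$, and $\mathbf e_j$ is a coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices; $\|\cdot\|_q$ and $\|\cdot\|_{\mathrm F}$ are the $\ell_q$ and Frobenius norms. Entrywise products and squares are written $\circ$ and $\mathbf z^{\circ2}$. The principal submatrix of $\mathbf H$ on a set $\mathcal S$ is $\mathbf H_{\mathcal S}$. We write $X_n=O_{\mathrm P}(Y_n)$ when $X_n/Y_n$ is tight.

## II. Problem Formulation and Regular Stationary Points

This section fixes the model, lists the hypotheses of [4] that we use, and defines the adaptive response.

### A. Gaussian Linear Model

The observation is

$$\mathbf y=\mathbf A\mathbf x+\mathbf v,\qquad \mathbf A\in\mathbb R^{m\times n}. \tag{1}$$

**Assumption 1 (Proportional Gaussian design).** The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/m)$, and $m/n\to\delta\in(0,1)$. The noise $\mathbf v\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with $\sigma>0$, is independent of $\mathbf A$. The signal is deterministic and $\sup_n\|\mathbf x\|_\infty<\infty$.

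### B. Evidence Objective and KKT Conditions

For a fixed model noise variance $\tau>0$, SBL minimizes

$$\log\det\mathbf C+\mathbf y^{\mathsf T}\mathbf C^{-1}\mathbf y,\qquad \mathbf C=\tau\mathbf I+\mathbf A\operatorname{diag}(\boldsymbol\gamma)\mathbf A^{\mathsf T}, \tag{2}$$

over $\boldsymbol\gamma\ge\mathbf 0$. Define

$$\begin{aligned}
&\mathbf Q=\mathbf C^{-1},\qquad \mathbf r=\mathbf Q\mathbf y,\qquad \mathbf p=\mathbf A^{\mathsf T}\mathbf r,\qquad \boldsymbol\mu=\boldsymbol\gamma\circ\mathbf p,\\
&\mathbf G=\mathbf A^{\mathsf T}\mathbf Q\mathbf A,\qquad d_j=\mathbf a_j^{\mathsf T}\mathbf Q\mathbf a_j,\qquad \mathbf D=\operatorname{diag}(\mathbf p).
\end{aligned}\tag{3}$$

Here $\boldsymbol\mu$ is the posterior mean. The gradient and Hessian of (2) are

$$\mathbf g=\mathbf d-\mathbf p^{\circ2},\qquad \mathbf H=2\mathbf D\mathbf G\mathbf D-\mathbf G\circ\mathbf G. \tag{4}$$

With $\mathcal S=\{j:\gamma_j>0\}$, the KKT conditions are

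$$\mathbf g\ge\mathbf 0,\qquad g_j=0\quad\text{for } j\in\mathcal S. \tag{5}$$

### C. Cavity Point and Regular Continuations

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $\mathbf a=\mathbf a_I$. Let $\mathbf A_0$ be $\mathbf A$ with column $I$ replaced by zero, and let $\mathbf y_0=\mathbf y-x_I\mathbf a$. A *reduced problem* has matrix $\mathbf A_0$ and $\gamma_I=0$, which amounts to deleting the column.

One KKT point is selected in each problem, possibly with the help of an independent tie-breaking variable $\zeta$. The *full point* is a measurable function of $(\mathbf A,\mathbf y,\zeta)$. The point selected in a reduced problem is a measurable function of $I$, $\mathbf A_0$, $\zeta$ and the observation of that problem. The *cavity point* is the reduced point for the observation $\mathbf y_0$.

Unmarked symbols refer to the full point. A subscript $0$ marks the same quantities computed from $(\mathbf A_0,\mathbf y_0,\boldsymbol\gamma_0)$. These are measurable with respect to

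$$\mathcal F=\sigma(I,\mathbf A_0,\mathbf y_0,\zeta),$$

and $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf I/m)$ is independent of $\mathcal F$.

**Definition 1 (Regular continuation).** Fix constants $\gamma_{\max}<\infty$ and $c_H>0$. The $(t,s)$-problem has matrix $\mathbf A$ and observation $\mathbf y_0+t\mathbf a$. Its $I$th hyperparameter is held at $s$, and (5) is imposed only on the other coordinates, called free. A *continuation* is a continuous path of KKT points of these problems as $(t,s)$ traverses a line segment. It is *regular* if:

- all hyperparameters are at most $\gamma_{\max}$;
- the free active set $\mathcal R$ changes finitely often, by one coordinate at a time;
- $\mathbf H_{\mathcal R}\succeq c_H\mathbf I$ between the changes.

The *insertion* continuation joins the cavity point, at $(0,0)$, to the full point, at $(x_I,\gamma_I)$.

**Assumption 2 (Regularity).** With probability tending to one, the insertion continuation exists and is regular. Moreover, each of the full and cavity points has hyperparameters at most $\gamma_{\max}$, has active Hessian at least $c_H\mathbf I$, and depends smoothly on its observation, with constant support, near the observed value.

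**Assumption 3 (Few transitions).** The number $N$ of support changes on the insertion continuation is $o_{\mathrm P}(m)$.

Assumptions 1–3 are contained in Definition 1 and Assumptions 1–3 of [4]. We ask for regularity only with probability tending to one, which also covers an almost-sure reading of those hypotheses. No global Lipschitz or Sobolev property of the selected map is used.

### D. Adaptive Response

Let $\mathbf J$ be the Jacobian of the selected residual $\mathbf r$ with respect to $\mathbf y$, and set

$$\eta_n=\frac{\operatorname{tr}\mathbf Q}{m},\qquad V_n=\frac{\|\mathbf r\|^2}{m},\qquad h_n=\frac{\operatorname{tr}\mathbf J}{m}. \tag{6}$$

The cavity values are $\eta_0,V_0,h_0$, written $\eta_{I,-},V_{I,-},h_{I,-}$ in [4]. Let $\mathbf K$ be the $n\times n$ matrix equal to $\mathbf H_{\mathcal S}^{-1}$ on $\mathcal S\times\mathcal S$ and zero elsewhere. Where $\mathbf J$ or $\mathbf K$ is undefined, we set it to zero.

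**Proposition 1 (Linear response; cf. [4, Prop. 1]).** Along any smooth variation of $(\mathbf y,\boldsymbol\gamma)$,

$$\dot{\mathbf r}=\mathbf Q(\dot{\mathbf y}-\mathbf A\mathbf D\dot{\boldsymbol\gamma}),\qquad \dot{\mathbf g}=\mathbf H\dot{\boldsymbol\gamma}-2\mathbf D\mathbf A^{\mathsf T}\mathbf Q\dot{\mathbf y}. \tag{7}$$

On the event of Assumption 2, the full point therefore satisfies

$$\mathbf J=\mathbf Q-2\mathbf Q\mathbf A\mathbf D\mathbf K\mathbf D\mathbf A^{\mathsf T}\mathbf Q, \tag{8}$$

and the same formula holds at the cavity point.

*Proof:* See Appendix A.

## III. Scalar Gaussian Law From One Cavity

We now state the law, with an error that depends on how much the full and cavity supports differ. Put

$$k=|\mathcal S\,\triangle\,\mathcal S_0|,\qquad \varepsilon_n=\Big(\frac{1+k}{m}\Big)^{1/4}. \tag{9}$$

Each support change involves one free coordinate, and $I$ itself may be active. Hence $k\le N+1$, and Assumption 3 implies $k=o_{\mathrm P}(m)$.

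**Theorem 1 (Scalar Gaussian law).** Let Assumptions 1 and 2 hold. Set $U_j=p_j+h_n\mu_j$ and $G_I=\mathbf a^{\mathsf T}\mathbf r_0/\sqrt{V_0}$. Then $G_I\sim\mathcal N(0,1)$ conditionally on $\mathcal F$, and

$$p_I+h_0\mu_I=h_0x_I+\sqrt{V_0}\,G_I+O_{\mathrm P}(\varepsilon_n), \tag{10}$$

$$|\eta_n-\eta_0|+|V_n-V_0|+|h_n-h_0|=O_{\mathrm P}(\varepsilon_n^2), \tag{11}$$

$$U_I=h_nx_I+\sqrt{V_n}\,G_I+O_{\mathrm P}(\varepsilon_n). \tag{12}$$

If $k=o_{\mathrm P}(m)$, and in particular under Assumption 3, these errors are $o_{\mathrm P}(1)$ and, for every bounded Lipschitz $\varphi:\mathbb R^2\to\mathbb R$,

$$\frac1n\sum_{j=1}^n\Big\{\varphi(x_j,U_j)-\mathbb E_G\,\varphi\big(x_j,h_nx_j+\sqrt{V_n}\,G\big)\Big\}\xrightarrow{\mathrm P}0. \tag{13}$$

Here $\mathbb E_G$ averages only over an independent $G\sim\mathcal N(0,1)$.

*Proof:* See Appendix B.

Theorem 1 contains every assertion of [4, Thm. 1]. The insertion continuation serves only to show that the two points are a bounded distance apart and to bound $k$. The rest of the proof compares the two points directly.

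## IV. Removal of the Transition Count

This section is not needed for Theorem 1. It shows that the other two continuations assumed in [4] can take the place of Assumption 3.

The *response* continuation runs through the selected reduced points at $(t,0)$, $|t|\le B$. The *correction* continuation joins the selected reduced point at $(x_I-\mu_I,0)$ to the full point.

**Proposition 2 (Support stability).** Let Assumptions 1 and 2 hold. Suppose that, for every fixed $B$, the response and correction continuations exist and are regular with probability tending to one. Then $k=o_{\mathrm P}(m)$.

*Proof:* See Appendix C.

These hypotheses are contained in Definition 1 and Assumptions 1–2 of [4]. Consequently, [4, Thm. 1] remains true when its Assumption 3 is deleted.

## V. Conclusion

The scalar Gaussian law for SBL follows from a bounded-displacement estimate, one identity between two KKT systems, and Gaussian moments of order at most four. A second deleted column is unnecessary, and so is a separate hypothesis on support transitions. We have not revisited the balance equations or the joint noise estimation of [4]. As in that work, regularity of the selected branch is assumed rather than verified for a particular algorithm.

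## Appendix A: Local Response and Stability

This appendix proves Proposition 1 and bounds the distance between the full and cavity points.

### A. Proof of Proposition 1

Differentiating $\mathbf C\mathbf r=\mathbf y$ gives the first formula in (7). Since $\dot{\mathbf G}=-\mathbf G\operatorname{diag}(\dot{\boldsymbol\gamma})\mathbf G$, we have $\dot{\mathbf d}=-(\mathbf G\circ\mathbf G)\dot{\boldsymbol\gamma}$. Substitution in $\dot{\mathbf g}=\dot{\mathbf d}-2\mathbf D\mathbf A^{\mathsf T}\dot{\mathbf r}$ gives the second formula.

On a branch with constant support, $\dot{\mathbf g}$ vanishes on $\mathcal S$ and $\dot{\boldsymbol\gamma}$ vanishes off $\mathcal S$. Thus $\dot{\boldsymbol\gamma}=2\mathbf K\mathbf D\mathbf A^{\mathsf T}\mathbf Q\dot{\mathbf y}$, which gives (8). ∎

### B. Distance Between the Full and Cavity Points

For $t>0$, one has $\Pr(\|\mathbf A\|>1+\sqrt{n/m}+t)\le e^{-mt^2/2}$ [13, Thm. II.13]. Also, $\mathbf y\sim\mathcal N(\mathbf 0,\sigma_y^2\mathbf I)$ with $\sigma_y^2=\sigma^2+\|\mathbf x\|^2/m$. Let $\mathcal E$ be the event on which Assumption 2 holds together with

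$$\|\mathbf A\|\le2+\delta^{-1/2},\qquad \sigma_y^2/2\le\|\mathbf y\|^2/m\le2\sigma_y^2.$$

Then $\Pr(\mathcal E)\to1$. We write $X\lesssim Y$ if $X\le LY$ on $\mathcal E$ for a deterministic constant $L$ independent of $n$.

We always have $\|\mathbf Q\|\le1/\tau$, so $\|\mathbf G\|\lesssim1$. The symmetric nonnegative matrix $\mathbf G\circ\mathbf G$ has row sums at most $\|\mathbf G\|^2$, so its norm is bounded too. By (5), $p_j^2\le d_j\lesssim1$ for every free coordinate. Hence, at both the full and cavity points,

$$\|\mathbf Q\|,\ \|\mathbf G\|,\ \|\mathbf G\circ\mathbf G\|,\ \|\mathbf D\|,\ \|\mathbf H\|,\ \|\mathbf K\|,\ \|\mathbf J\|,\ \|\boldsymbol\mu\|_\infty\lesssim1. \tag{14}$$

Put $\boldsymbol\xi=\boldsymbol\gamma-\boldsymbol\gamma_0$, $\boldsymbol\pi=\mathbf p-\mathbf p_0$, and $\mathbf E=\mathbf C-\mathbf C_0=\mathbf A\operatorname{diag}(\boldsymbol\xi)\mathbf A^{\mathsf T}$.

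**Lemma 1 (Bounded displacement).** Under Assumptions 1 and 2,

$$\|\boldsymbol\xi\|,\ \|\mathbf r-\mathbf r_0\|,\ \|\boldsymbol\pi\|,\ \|\boldsymbol\mu-\boldsymbol\mu_0\|,\ \|\mathbf g-\mathbf g_0\|,\ \|\mathbf E\|_{\mathrm F}\lesssim1, \tag{15}$$

$$|\eta_n-\eta_0|+\big|\sqrt{V_n}-\sqrt{V_0}\big|+|h_n-h_0|\lesssim\varepsilon_n^2. \tag{16}$$

*Proof:* Parametrize a regular continuation by $[0,1]$ at constant speed, and for the moment let symbols refer to its current point. Between support changes the path is smooth, by the implicit function theorem. On the free active set $\mathcal R$, (7) gives

$$\mathbf H_{\mathcal R}\dot{\boldsymbol\gamma}_{\mathcal R}=\big(2\dot t\,\mathbf D\mathbf A^{\mathsf T}\mathbf Q\mathbf a-\dot s\,\mathbf H\mathbf e_I\big)_{\mathcal R}.$$

By (4), $\|(\mathbf H\mathbf e_I)_{\mathcal R}\|\lesssim1+|p_I|$. The Hessian bound and the first formula in (7) then yield

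$$\|\dot{\boldsymbol\gamma}\|+\|\dot{\mathbf r}\|\lesssim|\dot t|+(1+|p_I|)\,|\dot s|. \tag{17}$$

On the insertion continuation, $|\dot t|,|\dot s|\lesssim1$, so $|\dot p_I|=|\mathbf a^{\mathsf T}\dot{\mathbf r}|\lesssim1+|p_I|$. At the full point $|p_I|\lesssim1$, and Grönwall's inequality extends this bound to the whole path. Integrating (17) gives $\|\boldsymbol\xi\|+\|\mathbf r-\mathbf r_0\|\lesssim1$.

Unmarked symbols now refer to the full point again. We have $\|\mathbf E\|_{\mathrm F}\lesssim\|\boldsymbol\xi\|$ and

$$\boldsymbol\pi=\mathbf A_0^{\mathsf T}(\mathbf r-\mathbf r_0)+p_I\mathbf e_I,\qquad \boldsymbol\mu-\boldsymbol\mu_0=\boldsymbol\xi\circ\mathbf p+\boldsymbol\gamma_0\circ\boldsymbol\pi, \tag{18}$$

which bounds these two vectors.

Products and inverses are Lipschitz in the Frobenius norm as long as the factors and inverses have bounded operator norm. This follows from

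$$\mathbf X\mathbf Y-\mathbf X_0\mathbf Y_0=(\mathbf X-\mathbf X_0)\mathbf Y+\mathbf X_0(\mathbf Y-\mathbf Y_0),\qquad \mathbf X^{-1}-\mathbf X_0^{-1}=\mathbf X^{-1}(\mathbf X_0-\mathbf X)\mathbf X_0^{-1}.$$

The first identity also applies to entrywise products of matrices with bounded entries. Now $\mathbf A$, $\mathbf C$ and $\mathbf D$ are within bounded Frobenius distance of their cavity values. By (14), so are $\mathbf Q$, $\mathbf G$ and $\mathbf H$. Since $\mathbf g-\mathbf g_0=\mathbf d-\mathbf d_0-(\mathbf p+\mathbf p_0)\circ\boldsymbol\pi$, this completes (15).

Let $\mathbf P$ be the coordinate projection onto $\mathcal S$. Then

$$\mathbf K=\mathbf P(\mathbf P\mathbf H\mathbf P+\mathbf I-\mathbf P)^{-1}\mathbf P,$$

and the inverse has norm at most $\max(1,1/c_H)$. The same holds at the cavity point, and $\|\mathbf P-\mathbf P_0\|_{\mathrm F}=\sqrt k$. Thus (8) gives $\|\mathbf J-\mathbf J_0\|_{\mathrm F}\lesssim\sqrt{1+k}$. Finally, (16) follows from $\|\mathbf r-\mathbf r_0\|\lesssim1$ and from $|\operatorname{tr}\mathbf M|\le\sqrt m\,\|\mathbf M\|_{\mathrm F}$ for $m\times m$ matrices. ∎

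## Appendix B: Proof of the Scalar Gaussian Law

We prove a deterministic inequality, average over the deleted column, and then deduce the empirical law.

### A. Reciprocity Between the Two KKT Systems

Move the cavity observation in the direction $\mathbf a$. By Proposition 1, the derivatives of $\boldsymbol\gamma_0$, $\mathbf p_0$ and $\mathbf g_0$ are, respectively,

$$\mathbf w=2\mathbf K_0\mathbf D_0\mathbf A_0^{\mathsf T}\mathbf Q_0\mathbf a,\qquad \mathbf q=\mathbf A_0^{\mathsf T}\mathbf J_0\mathbf a,\qquad \mathbf u=-(\mathbf G_0\circ\mathbf G_0)\mathbf w-2\mathbf D_0\mathbf q. \tag{19}$$

In particular, $\mathbf w$ vanishes off $\mathcal S_0$, $\mathbf u$ vanishes on $\mathcal S_0$, and $\mathbf J_0\mathbf a=\mathbf Q_0(\mathbf a-\mathbf A_0\mathbf D_0\mathbf w)$.

**Lemma 2 (Reciprocity).** Under Assumptions 1 and 2, the quantity

$$R=p_I-\mathbf a^{\mathsf T}\mathbf r_0-(x_I-\mu_I)\,\mathbf a^{\mathsf T}\mathbf J_0\mathbf a$$

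satisfies

$$|R|\lesssim(1+k)^{1/4}\big(\|\mathbf u\|_4+\|\mathbf w\|_4+\|\mathbf q\|_4\big). \tag{20}$$

*Proof:* Since $\mathbf C_0\mathbf r=\mathbf y-\mathbf A(\boldsymbol\xi\circ\mathbf p)$ and $\xi_Ip_I=\mu_I$,

$$\mathbf r-\mathbf r_0=\mathbf Q_0\big[(x_I-\mu_I)\mathbf a-\mathbf A_0(\boldsymbol\xi\circ\mathbf p)\big].$$

Take the inner product with $\mathbf a-\mathbf A_0\mathbf D_0\mathbf w$. Using (18) and $w_I=0$, we obtain

$$R=\mathbf w^{\mathsf T}\mathbf D_0\boldsymbol\pi-\mathbf q^{\mathsf T}(\boldsymbol\xi\circ\mathbf p).$$

Define $\boldsymbol\rho=\mathbf d-\mathbf d_0+(\mathbf G_0\circ\mathbf G_0)\boldsymbol\xi$. From $\mathbf p^{\circ2}=\mathbf d-\mathbf g$ at both points,

$$2\mathbf D_0\boldsymbol\pi=\mathbf p^{\circ2}-\mathbf p_0^{\circ2}-\boldsymbol\pi^{\circ2}=\boldsymbol\rho-(\mathbf G_0\circ\mathbf G_0)\boldsymbol\xi-(\mathbf g-\mathbf g_0)-\boldsymbol\pi^{\circ2}.$$

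Also, $\boldsymbol\xi\circ\mathbf p=\mathbf D_0\boldsymbol\xi+\boldsymbol\xi\circ\boldsymbol\pi$. Substituting both expressions and using the definition of $\mathbf u$ gives the exact identity

$$2R=\mathbf u^{\mathsf T}\boldsymbol\xi-\mathbf w^{\mathsf T}(\mathbf g-\mathbf g_0)+\mathbf w^{\mathsf T}(\boldsymbol\rho-\boldsymbol\pi^{\circ2})-2\mathbf q^{\mathsf T}(\boldsymbol\xi\circ\boldsymbol\pi). \tag{21}$$

*The first two terms.* The vector $\boldsymbol\xi$ vanishes off $\mathcal S\cup\mathcal S_0$, so the first term involves only $\mathcal S\setminus\mathcal S_0$. By (5), $\mathbf g-\mathbf g_0$ vanishes on $\mathcal S\cap\mathcal S_0$, so the second involves only $\mathcal S_0\setminus\mathcal S$. Hölder's inequality with exponents $(4,4,2)$ bounds them by $k^{1/4}\|\mathbf u\|_4\|\boldsymbol\xi\|$ and $k^{1/4}\|\mathbf w\|_4\|\mathbf g-\mathbf g_0\|$. Now apply (15).

*The last two terms.* We have $\|\cdot\|_\infty\le\|\cdot\|_4$, and (15) gives $\|\boldsymbol\pi^{\circ2}\|_1+\|\boldsymbol\xi\circ\boldsymbol\pi\|_1\lesssim1$. It remains to show that $\|\boldsymbol\rho\|_1\lesssim1$. Use

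$$\mathbf Q-\mathbf Q_0=-\mathbf Q_0\mathbf E\mathbf Q_0+\mathbf Q_0\mathbf E\mathbf Q\mathbf E\mathbf Q_0,\qquad \mathbf E=\mathbf A_0\operatorname{diag}(\boldsymbol\xi)\mathbf A_0^{\mathsf T}+\gamma_I\mathbf a\mathbf a^{\mathsf T}.$$

With $\mathbf c=\mathbf A_0^{\mathsf T}\mathbf Q_0\mathbf a$ and $\mathbf F=\mathbf E\mathbf Q_0\mathbf A_0$, these give

$$\mathbf A_0^{\mathsf T}\mathbf Q\mathbf A_0-\mathbf G_0+\mathbf G_0\operatorname{diag}(\boldsymbol\xi)\mathbf G_0=\mathbf F^{\mathsf T}\mathbf Q\mathbf F-\gamma_I\mathbf c\mathbf c^{\mathsf T}.$$

The diagonal of the left side equals $\boldsymbol\rho$ except at $I$, where $\rho_I=d_I$. The right side is a difference of positive semidefinite matrices, so taking their traces gives

$$\|\boldsymbol\rho\|_1\le d_I+\tau^{-1}\|\mathbf F\|_{\mathrm F}^2+\gamma_I\|\mathbf c\|^2\lesssim1.\qquad∎$$

### B. Typical-Coordinate Law

Given $\mathcal F$, the variable $\mathbf a^{\mathsf T}\mathbf r_0$ is $\mathcal N(0,V_0)$. Moreover, $V_0>0$ almost surely because $\mathbf y_0\ne\mathbf 0$. This proves the assertion about $G_I$.

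For any $\mathcal F$-measurable $n\times m$ matrix $\mathbf M$, each entry of $\mathbf M\mathbf a$ is conditionally centered Gaussian with variance at most $\|\mathbf M\|^2/m$. This and the variance formula for a Gaussian quadratic form give

$$\mathbb E\big[\|\mathbf M\mathbf a\|_4^4\,\big|\,\mathcal F\big]\le\frac{3n\|\mathbf M\|^4}{m^2},\qquad \mathbb E\big[(\mathbf a^{\mathsf T}\mathbf J_0\mathbf a-h_0)^2\,\big|\,\mathcal F\big]\le\frac{2\|\mathbf J_0\|^2}{m}. \tag{22}$$

Each vector in (19) has the form $\mathbf M\mathbf a$. By (14), $\mathcal E$ is contained in an $\mathcal F$-measurable event on which these three matrices and $\mathbf J_0$ have bounded norm. Markov's inequality on that event yields

$$\|\mathbf u\|_4+\|\mathbf w\|_4+\|\mathbf q\|_4=O_{\mathrm P}(m^{-1/4}),\qquad \mathbf a^{\mathsf T}\mathbf J_0\mathbf a-h_0=O_{\mathrm P}(m^{-1/2}).$$

Since $|x_I-\mu_I|\lesssim1$, Lemma 2 now gives (10). Since $V_n\le\|\mathbf y\|^2/(m\tau^2)\lesssim1$ and $\varepsilon_n\lesssim1$, (16) gives (11). Equation (12) follows from (10) and (16).

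### C. Empirical Law

Assume that $k=o_{\mathrm P}(m)$, and set

$$\psi(x,z,h,V)=\varphi(x,z)-\mathbb E_G\,\varphi\big(x,hx+\sqrt V\,G\big).$$

This function is bounded, and it is Lipschitz in $(z,h,\sqrt V)$ uniformly over bounded $x$. With $\mathbf U=\mathbf p+h_n\boldsymbol\mu$ and $\mathbf U_0=\mathbf p_0+h_0\boldsymbol\mu_0$, define

$$\Phi=\frac1n\sum_j\psi(x_j,U_j,h_n,V_n),\qquad \Phi_0=\frac1n\sum_j\psi(x_j,U_{0,j},h_0,V_0).$$

The average $\Phi$ is the left side of (13), and $\Phi_0$ is $\mathcal F$-measurable. Lemma 1 and (14) give $n^{-1/2}\|\mathbf U-\mathbf U_0\|\lesssim\varepsilon_n^2$. Together with (16), this shows that $\Phi-\Phi_0=o_{\mathrm P}(1)$.

The index $I$ is uniform and independent of the full system. Therefore

$$\begin{aligned}
\mathbb E\,\Phi^2&=\mathbb E\big[\Phi\,\psi(x_I,U_I,h_n,V_n)\big]\\
&=\mathbb E\big[\Phi_0\,\psi\big(x_I,h_0x_I+\sqrt{V_0}\,G_I,h_0,V_0\big)\big]+o(1),
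\end{aligned}$$

where the second line uses (10), (16) and bounded convergence. The last expectation is zero, because its second factor has conditional mean zero given $\mathcal F$. This proves (13) and completes the proof of Theorem 1. ∎

## Appendix C: Proof of Support Stability

We show that support changes are confined, up to a bounded number, to coordinates near the activation threshold, and that such coordinates are rare.

Let $B$ be a deterministic bound for $|x_I|+|\mu_I|$ on $\mathcal E$. Add to $\mathcal E$ the requirement that the response and correction continuations be regular. Fix $\epsilon\in(0,1)$ and put $\mathcal T=\{j:\gamma_j+g_j\le\epsilon\}$.

On $\mathcal S\setminus\mathcal S_0$ we have $\gamma_j+g_j=\xi_j$, and on $\mathcal S_0\setminus\mathcal S$ we have $\gamma_j+g_j=g_j-g_{0,j}$. Hence (15) gives

$$k\lesssim|\mathcal T|+\epsilon^{-2}.$$

Since $\mathbb E|\mathcal T|=n\Pr(I\in\mathcal T)$, Markov's inequality reduces the proposition to proving

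$$\limsup_n\Pr(I\in\mathcal T)\le L\sqrt\epsilon \tag{23}$$

with $L$ independent of $\epsilon$.

Mark with a star the selected reduced point at $(x_I,0)$. Its data are $(\mathbf A_0,\mathbf y)$, so it is measurable with respect to $\mathcal G=\sigma(I,\mathbf A_0,\mathbf y,\zeta)$. It is reached from the full point by the correction continuation, followed by the response segment from $x_I-\mu_I$ to $x_I$.

On both pieces, $|\dot t|+|\dot s|\lesssim\gamma_I$. On the first, the Grönwall argument of Lemma 1 bounds $p_I$, and on the second $\dot s=0$. Integrating (17) gives

$$\|\boldsymbol\gamma-\boldsymbol\gamma_*\|+\|\mathbf r-\mathbf r_*\|\lesssim\gamma_I,$$

and hence $\|\mathbf Q-\mathbf Q_*\|\lesssim\gamma_I$. With $Z_*=\mathbf a^{\mathsf T}\mathbf r_*$, the relations $g_I=d_I-p_I^2$ and $|p_I|\lesssim1$ imply

$$\big|\mathbf a^{\mathsf T}\mathbf Q_*\mathbf a-Z_*^2\big|\lesssim\gamma_I+g_I. \tag{24}$$

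The field $\mathcal G$ carries information about $\mathbf a$ only through $\mathbf y-\mathbf A_0\mathbf x=x_I\mathbf a+\mathbf v$. Thus, given $\mathcal G$, we have $\mathbf a\sim\mathcal N(\mathbf b,\varsigma^2\mathbf I)$ with

$$\mathbf b=\frac{x_I(\mathbf y-\mathbf A_0\mathbf x)}{m\sigma^2+x_I^2},\qquad \varsigma^2=\frac{\sigma^2}{m\sigma^2+x_I^2}.$$

Here $\|\mathbf b\|=O_{\mathrm P}(m^{-1/2})$ and $m\varsigma^2\to1$. Since $\|\mathbf Q_*\|\le1/\tau$, the variance bound in (22), applied to $\mathbf a-\mathbf b$, gives $\mathbf a^{\mathsf T}\mathbf Q_*\mathbf a=\eta_*+o_{\mathrm P}(1)$, where $\eta_*=\operatorname{tr}\mathbf Q_*/m$. By (24), outside an event of vanishing probability, $I\in\mathcal T$ implies $|Z_*^2-\eta_*|\le L'\epsilon$ for a constant $L'$.

Given $\mathcal G$, the number $\eta_*$ is fixed and $Z_*$ is Gaussian with variance $\varsigma^2\|\mathbf r_*\|^2$. On $\mathcal E$ we have $\|\mathbf r_*\|\ge\|\mathbf y\|/\|\mathbf C_*\|\gtrsim\sqrt m$. So $\mathcal E$ is contained in a $\mathcal G$-measurable event on which the conditional density of $Z_*$ is bounded by a constant. The set $\{z:|z^2-\eta_*|\le L'\epsilon\}$ has length at most $2\sqrt{2L'\epsilon}$. This proves (23). ∎
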